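# Minimal control time of some 1D first-order linear hyperbolic systems in terms of the supports of the internal couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider one-dimensional linear hyperbolic systems with $m$ negative and $p\ge m$ positive distinct speeds, controlled from one side, whose boundary coupling matrix has an invertible leading block of order $m-1$. Hu, Olive and Xin expressed their minimal null control time through a backstepping kernel. We ask whether this time can be read from the supports of the internal coupling coefficients alone. We define an explicit time from these supports and show that it is always an upper bound. For every bounded coupling, it is the minimal time for all space-dependent speeds outside a countable union of hypersurfaces. For arbitrary speeds, it is the minimal time if the diagonal of the coupling is generic, or if a sign condition holds. For any other boundary matrix, either the internal coupling plays no role, or its supports fail to determine the minimal time on an open set of speeds.

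**2020 Mathematics Subject Classification.** 35L40; 93B05

## 1 Introduction and main results

### 1.1 Problem description

**General framework.** We study, for $t>0$ and $x\in(0,1)$, the system
$$
\begin{cases}
\partial_t y+\Lambda(x)\partial_x y=M(x)y,\\
y_-(t,1)=u(t),\quad y_+(t,0)=Qy_-(t,0),\\
y(0,x)=y^0(x).
\end{cases}\tag{1}
$$
Here $y=(y_-,y_+)\in\mathbb R^m\times\mathbb R^p$, $n=m+p$, $M\in L^\infty(0,1)^{n\times n}$ and $Q\in\mathbb R^{p\times m}$. The matrix $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ is Lipschitz, with
$$
\lambda_1<\dots<\lambda_m<0<\lambda_{m+1}<\dots<\lambda_n\quad\text{on }[0,1].\tag{2}
$$
Data and controls are in $L^2$, and solutions are understood along the characteristics. They are continuous in each variable with values in $L^2$ of the other [HO22, Theorem 2.2].

**Control problems.** System (1) is null controllable in time $T$ if every $y^0$ can be steered to $y(T,\cdot)=0$. The infimum of such times is denoted by $T_{\inf}$, or by $T_{\inf}(\Lambda,M)$. The crossing times $T_i=\int_0^1|\lambda_i|^{-1}$ satisfy $T_1<\dots<T_m$ and $T_{m+1}>\dots>T_n$.

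### 1.2 Literature

Russell [Rus78] proved that $T_{\inf}\le T_m+T_{m+1}$, and Weck [Wec82] computed $T_{\inf}$ for $M=0$. Coron and Nguyen [CN21] lowered Russell's bound for a generic class of matrices $Q$.

Later results use the canonical form $Q^c=LQU$ of [HO22]. Here $L$ and $U$ are invertible, respectively lower and upper triangular. The nonzero entries of $Q^c$ are ones, at positions $(r_k,c_k)$ with $r_1<r_2<\cdots$ and distinct $c_k$. Let $k_*\ge0$ be the largest integer such that the first $k_*$ rows of $Q$ are linearly independent. By [HO21a] and [HO22, Corollary 1.12], $T_{\inf}$ is independent of $M$ when
$$
k_*=p\quad\text{or}\quad m\in\{c_1,\dots,c_{k_*}\}.\tag{R}
$$
For every $Q$, the extreme values of $M\mapsto T_{\inf}$ are found in [HO22].

Hu, Olive and Xin [HOX26] characterized $T_{\inf}$ under the assumption
$$
m\le p,\ \text{ and the leading }(m-1)\times(m-1)\text{ block of }Q\text{ is invertible.}\tag{H}
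$$
They take $m\ge2$. For $m=1$, where (H) is void, the corresponding result is in [HO21b]. Both characterizations involve the intervals on which certain traces of a backstepping kernel vanish, and both papers point out the difficulty of relating these intervals to $M$. This has been done for $n=2$ [HO21b], for $m=1$ with constant coefficients [HO26], and for one $4\times4$ zero pattern [HOX26]. A procedure based on derivatives at $x=0$ is given in [HO25].

For $n=2$ and in the example of [HOX26], the answer depends only on *where* one entry of $M$ vanishes. This suggests a question:

> Is $T_{\inf}$ determined by the supports of the entries of $M$, whatever their values?

It resembles the question of structural controllability [Lin74], with supports in place of a zero pattern.

### 1.3 Main results and comments

Supports are always essential supports in $[0,1]$.

**Definition 1.1.** An *itinerary* $\gamma$ consists of points $0=x_0<x_1<\dots<x_{N+1}=1$, with $N\ge0$, and of sets $I_0,\dots,I_N\subset\{1,\dots,n\}$. Each $I_l$ is obtained from $I_{l-1}$ by replacing one index $j_l\in I_{l-1}$ with an index $i_l\notin I_{l-1}$. The *duration* of $\gamma$ is
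$$
D(\gamma)=\sum_{l=0}^N\sum_{i\in I_l}\int_{x_l}^{x_{l+1}}\frac{dx}{\lambda_i(x)}.
$$
The itinerary is *admissible* if the rows of $\binom{\mathrm{Id}_m}{Q}$ indexed by $I_0$ form a basis of $\mathbb R^m$, and $x_l\in\operatorname{supp}m_{i_lj_l}$ for $1\le l\le N$.

An admissible itinerary is thus a family of $m$ broken characteristics crossing the interval. They never share a speed at the same $x$, and they change speed only where $M$ allows it.

Assume (H). Let $d$ be the supremum of the durations of admissible itineraries, and set
$$
S=\{m+1,\dots,2m-1\},\qquad T_S=\sum_{i\in S}T_i,\qquad 
\tau^0=\max\Big\{T_m,\ T_{m+1},\ \max_{k<m}(T_{m+k}+T_{c_k})\Big\}.
$$
The *geometric time* is
$$
T_{\rm geo}=\max\{\tau^0,\ T_m+d-T_S\}.
$$
It depends on $M$ only through the supports of the off-diagonal entries.

Let $X$ be $C^{0,1}([0,1])$, or $C^k([0,1])$ with $1\le k<\infty$. Let $\mathcal O\subset X^n$ be the open set defined by (2). We call a subset of $\mathcal O$, or of $X^n$, *thin* if it is covered by countably many hypersurfaces $\{H=0,\ H'\ne0\}$, with $H$ real-valued and $C^\infty$. Thin sets are meagre.

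Finally, let $B$ be the $n\times m$ matrix with the same range as $\binom{\mathrm{Id}_m}{Q}$ whose rows $m+1,\dots,2m-1,m$, in this order, form $\mathrm{Id}_m$. It exists by (H).

**Theorem 1.2.** *Assume (H), and let $M\in L^\infty(0,1)^{n\times n}$ be arbitrary.*

1. *For every $\Lambda\in\mathcal O$, we have $T_{\inf}\le T_{\rm geo}$.*
2. *We have $T_{\inf}=T_{\rm geo}$ for all $\Lambda$ outside a thin subset of $\mathcal O$, which depends on $M$ and $Q$.*
3. *For every $\Lambda\in\mathcal O$, we have $T_{\inf}(\Lambda,M+\operatorname{diag}\alpha)=T_{\rm geo}$ for all $\alpha$ outside a thin subset of $X^n$.*
4. *Suppose that $B$ has nonnegative entries, and that the off-diagonal entries of $M$ are nonpositive in the first $2m-1$ rows and nonnegative in the others. Then $T_{\inf}=T_{\rm geo}$ for every $\Lambda\in\mathcal O$.*

The condition on $B$ holds, for instance, when $Q$ is in canonical form. Items 1 and 3 give at once the sharp bound for couplings with prescribed locations.

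**Corollary 1.3.** *Assume (H), fix $\Lambda$, and let $\omega_{ij}\subset(0,1)$, $i\ne j$, be measurable. The maximum of $T_{\inf}$ over all $M$ with $m_{ij}=0$ outside $\omega_{ij}$ for $i\neq j$ is the geometric time of $(\mathbf 1_{\omega_{ij}})$.*

Taking all $\omega_{ij}=(0,1)$ gives $\max\{\tau^0,T_m+T_{2m}\}$, the bound of [CN21, HO22] in this setting.

Our second result shows that (H) is exactly the right assumption for the question, apart from the case (R) where $M$ plays no role.

**Theorem 1.4.** *Let $m,p\ge1$, and suppose that $Q$ satisfies neither (H) nor (R). There are $M^1,M^2$ with affine entries and $\operatorname{supp}m^1_{ij}=\operatorname{supp}m^2_{ij}$ for all $i,j$, such that*
$$
T_{\inf}(\Lambda,M^1)<T_{\inf}(\Lambda,M^2)\quad\text{whenever } T_m>T_{m-1}+T_{m+1}.
$$

**Remark 1.5.** The exceptional set in item 2 cannot be removed (Example 6.2; for $m=1$ this also follows from [HO26, Corollary 1.8]). It can even contain a nonempty open subset of the *constant* speeds (Example 6.3).

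**Organization of the paper.** Section 2 collects the tools. In Section 3 we express $T_{\inf}$ through the minors of a transfer matrix. These minors are sums over itineraries, and Section 4 shows that cancellations in these sums are unstable. The main results are proved in Section 5, and Section 6 contains the examples.

**Notations.** The matrices $E_{ij}$ are the elementary $n\times n$ matrices. We write $A_I$ for the submatrix of $A$ formed by the rows in $I$. Functions on a time interval are extended by zero.

## 2 Background results

### 2.1 General bounds

We use the following part of [HO22, Theorem 1.11].

**Theorem 2.1.** *For all $\Lambda,M,Q$,*
$$
\max\Big\{T_m,\ T_{m+1},\ \max_k(T_{m+r_k}+T_{c_k})\Big\}\le T_{\inf}\le T_m+T_{m+1}.
$$

Under (H), we have $r_k=k$ for $k<m$, so $T_{\inf}\ge\tau^0$. We also need the following fact, valid for every $Q$:
$$
\text{for }k\le k_*,\text{ the submatrix of }Q\text{ with rows }1,\dots,k\text{ and columns }c_1,\dots,c_k\text{ is invertible.}\tag{3}
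$$
Indeed, since $LQ=Q^cU^{-1}$, the first $k$ rows of $Q$ span the same space as the rows $c_1,\dots,c_k$ of the invertible triangular matrix $U^{-1}$.

### 2.2 The convolution algebra

Let $\mathcal M$ be the commutative algebra of compactly supported real measures on $\mathbb R$, under convolution. Determinants and adjugates of matrices over $\mathcal M$ are taken in this algebra. Set
$$
\hat\nu(s)=\int e^{st}\,d\nu(t),\qquad \operatorname{top}\nu=\max\operatorname{supp}\nu,\qquad\operatorname{top}0=-\infty.
$$
We use two classical facts:
$$
\operatorname{top}(\nu*\nu')=\operatorname{top}\nu+\operatorname{top}\nu',\qquad 
\operatorname{top}\nu=\limsup_{s\to+\infty}\frac{\log|\hat\nu(s)|}{s}.\tag{4}
$$
The first is Titchmarsh's theorem [Hör90, Theorem 4.3.3], which was applied to the minimal time problem in [HO21b]. The second follows from the Phragmén–Lindelöf and Paley–Wiener theorems.

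### 2.3 The system as an evolution in $x$

As in [LR03], we exchange the roles of $t$ and $x$. Put
$$
\mu=\Lambda^{-1},\qquad \mu_i=1/\lambda_i,\qquad \phi_i(x)=\int_0^x\mu_i,\qquad\rho_i(x)=\exp\int_0^x\mu_im_{ii}.
$$
Then $\mu_m<\dots<\mu_1<0<\mu_n<\dots<\mu_{m+1}$.

Let $R(x,x';s)$ be the propagator of the equation $\theta'=\mu(s+M)\theta$, and let $R_k$ be the matrix of its minors of order $k$. It acts on $\bigwedge^k\mathbb C^n$, with basis $(e_I)_{|I|=k}$, and solves
$$
\partial_xR_k=(\mu(s+M))^{[k]}R_k.
$$
Here $A^{[k]}$ is the derivation induced by $A$, also called the additive compound [Mul90]. The map $A\mapsto A^{[k]}$ is linear and preserves commutators. We have $E_{ii}^{[k]}e_I=\mathbf 1_{i\in I}e_I$. For $i\neq j$, the vector $E_{ij}^{[k]}e_I$ equals $\pm e_{(I\setminus\{j\})\cup\{i\}}$ if $j\in I$ and $i\notin I$, and is zero otherwise.

Iterating Duhamel's formula around the diagonal part gives
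$$
(R_k(x,x';s))_{IJ}=\sum_{N\ge0}\ \sum_{I_0=J,\dots,I_N=I}\ \int_{x'<x_1<\dots<x_N<x}\pm\rho(\gamma)\,e^{sD(\gamma)}\prod_{l=1}^N(\mu_{i_l}m_{i_lj_l})(x_l)\,dx_1\cdots dx_N.\tag{5}
$$
The itineraries in (5) run from $x'$ to $x$, and $\rho(\gamma)=\exp\sum_l\sum_{i\in I_l}\int_{x_l}^{x_{l+1}}\mu_im_{ii}$. The sign is $+$ if $k=1$ or $N=0$.

**Lemma 2.2.** *The function (5) is the transform of an element of $\mathcal M$. This measure is the sum of a bounded density and, if $I=J$, of a positive multiple of the Dirac mass at $\sum_{i\in I}\int_{x'}^x\mu_i$. Its support and density are bounded uniformly in $x,x'$. If $k\le p$, its top is at most $T_{m+1}+\dots+T_{m+k}$.*

*Proof.* Push the weights in (5) forward by $D$. The term $N=0$ gives the Dirac mass. For $N\ge1$, the derivative $\partial D/\partial x_1=(\mu_{j_1}-\mu_{i_1})(x_1)$ has constant sign and is bounded away from zero. The terms of order $N$ therefore have a density bounded by $C^N/(N-1)!$. The support bounds follow from the ordering of the $\mu_i$. ∎

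Let $\Phi(x)$ be the matrix over $\mathcal M$ whose transform is $R(x,0;\cdot)$. Integrating the equation in (1) along the characteristics from $x=0$ gives a Volterra equation in $x$. Its Picard series corresponds to (5) with $k=1$. Hence, for $f\in L^2_{\rm loc}(\mathbb R)^n$, the unique solution on $\mathbb R\times(0,1)$ with $y(\cdot,0)=f$ is $y(\cdot,x)=\Phi(x)*f$. Explicitly,
$$
y_i(t,x)=\rho_i(x)f_i(t-\phi_i(x))+\sum_j\int_{-T_m}^{T_{m+1}}K_{ij}(x,t')f_j(t-t')\,dt',\qquad K\in L^\infty.\tag{6}
$$

## 3 A formula without kernel equations

Assume (H). Set $Y=\Phi(1)B$ and $W_I=\det Y_I$ for $|I|=m$. Define
$$
\sigma=\max_{|I|=m}\operatorname{top}W_I,\qquad\sigma'=\max_{i\notin S}\operatorname{top}W_{S\cup\{i\}}.
$$
The next result is a counterpart of the main theorem of [HOX26] in which no kernel has to be chosen. We prove it directly.

**Theorem 3.1.** *Under (H),*
$$
T_{\inf}=\max\{\tau^0,\ T_m+\sigma-T_S\}=\max\{\tau^0,\ T_m+\sigma'-T_S\}.
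$$

*Proof.* By Lemma 2.2 and the Cauchy–Binet formula,
$$
\text{every minor of }Y\text{ of order at most }m-1\text{ has top at most }T_S.\tag{7}
$$
Since $\sigma'\le\sigma$, it suffices to prove the lower bound with $\sigma$ and the upper bound with $\sigma'$.

**1. Lower bound.** Suppose that (1) is null controllable in time $T$. Then $T\ge\tau^0$. Choose $y^0$ such that $y_m^0$ is essentially unbounded in every neighbourhood of $x=1$, and steer it to zero. Extend the solution by zero for $t>T$. Extend it to $t<0$ by solving backward with $y_-(t,0)=0$ and $y_+(t,1)=0$. Let $f=y(\cdot,0)$.

By (6), the function $y_m^0(x)-\rho_m(x)f_m(-\phi_m(x))$ is bounded. So $f_m$ does not vanish a.e. on any interval $(T_m-\varepsilon,T_m)$. The boundary condition lets us write $f\mathbf 1_{(0,T)}=Bw$, and then $w_m=f_m\mathbf 1_{(0,T)}$. Thus $\operatorname{top}w_m\ge T_m$.

As $T\ge T_{m+1}$, the values of $f$ at negative times do not affect $y(t,1)$ for $t>T$. Hence $Y*w=0$ on $(T,\infty)$. Now
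$$
W_I*w=\operatorname{adj}(Y_I)*(Y*w)_I .
$$
Taking the last component and using (4) and (7), we get $\operatorname{top}W_I+T_m\le T_S+T$ for every $I$.

**2. A family of trajectories ending at zero.** Let $T=\max\{\tau^0,T_m+\sigma'-T_S\}$. Write the rows of $Y$ indexed by $S$ as $(Z\ \ z)$, where $z$ is the last column. By the definition of $B$, the column $z$ has no atoms, and the atomic part of $Z$ is $\operatorname{diag}(\rho_i(1)\delta_{T_i})_{i\in S}$. Let
$$
\mathcal H=\prod_{k<m}L^2(0,T-T_{m+k})\times L^2(0,T_m).
$$
For $v\in\mathcal H$, put $\psi_k=\rho_{m+k}(1)\delta_{T_{m+k}}*v_k$ for $k<m$, so that $\operatorname{top}\psi_k\le T$. Define
$$
w=c\,\delta_{-T_S}*\begin{pmatrix}\operatorname{adj}Z*(\psi-z*v_m)\\ \det Z*v_m\end{pmatrix},\qquad c=\prod_{i\in S}\rho_i(1)^{-1}.
$$
For $m=1$, this means $w=v$. Computing the atomic parts shows that $w-v$ is the convolution of $v$ with a bounded, compactly supported matrix function. So $v\mapsto w-v$ is compact.

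The entries of $\operatorname{adj}Z$ and of $\operatorname{adj}Z*z$, as well as $\det Z$, are up to sign minors covered by (7). Hence $w=0$ on $(T,\infty)$. Writing the $i$-th row of $Y$ as $(Y_i'\ \ Y_{im})$, we have
$$
(Y*w)_i=c\,\delta_{-T_S}*\left(Y_i'*\operatorname{adj}Z*\psi+\det\begin{pmatrix}Z&z\\Y_i'&Y_{im}\end{pmatrix}*v_m\right).
$$
Each entry of $Y_i'*\operatorname{adj}Z$ is zero or, up to sign, a minor of order $m-1$. The determinant is zero or $\pm W_{S\cup\{i\}}$. By (7) and the choice of $T$, we obtain $Y*w=0$ on $(T,\infty)$.

The solution $\Phi*Bw$ thus has compact support, and both of its boundary traces vanish for $t>T$. By uniqueness for the time-reversed problem, it vanishes for $t\ge T$. So does $\Phi*g$ for any $g\in L^2(-T_{m+1},0)^n$, by (6). Therefore $y=\Phi*(Bw+g)$ solves (1) for $t>0$, with control $y_-(\cdot,1)$, and $y(T,\cdot)=0$.

**3. Their initial data have finite codimension.** By (6), the map $(v,g)\mapsto y(0,\cdot)$ is a compact perturbation of
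$$
\mathcal P(v,g)=\big(\rho_i\cdot(Bv+g)_i\circ(-\phi_i)\big)_{1\le i\le n}.
$$
We claim that $\mathcal P$ is onto $L^2(0,1)^n$. The components $i>m$ involve only $g$ and can be chosen freely. For the others, given $a_i\in L^2(0,T_i)$, we need $v\in\mathcal H$ with $(Bv)_i=a_i$ on $(0,T_i)$ for all $i\le m$.

Fix $t\in(0,T_m)$. The indices $k<m$ with $T-T_{m+k}<t$ form a possibly empty set $\{1,\dots,k_0\}$. They satisfy $T_{c_k}<t$, because $T\ge\tau^0$. By (3), there is a unique $\zeta(t)\in\mathbb R^m$ such that
$$
\zeta_i(t)=a_i(t)\ \text{ for }i\notin\{c_1,\dots,c_{k_0}\},\qquad (Q\zeta(t))_k=0\ \text{ for }k\le k_0.
$$
Then $v=((Q\zeta)_1,\dots,(Q\zeta)_{m-1},\zeta_m)$ belongs to $\mathcal H$, and $Bv=(\zeta,Q\zeta)$. This proves the claim.

Let $\mathcal N_t$ be the space of data that can be steered to zero in time $t$. A compact perturbation of a surjection has a range of finite codimension, so $\mathcal N_T$ has finite codimension.

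**4. Upper bound.** We finish with a variant of the compactness–uniqueness arguments of [DO18, CN21, HO22]. Let $T'>T$. The spaces $\mathcal N_t$ increase with $t$, so $\mathcal N_{t_1}=\mathcal N_{t_2}$ for some $T\le t_1<t_2\le T'$.

A datum is in $\mathcal N_{t+h}$ exactly when it can be steered into $\mathcal N_t$ in time $h$. Thus $\mathcal N_{t_1+h}=\mathcal N_{t_2+h}$ for all $h\ge0$, and $\mathcal N_{t_1}=\mathcal N_{t_1+k(t_2-t_1)}$ for all $k\in\mathbb N$. By Theorem 2.1, this is the whole space for large $k$. Hence $T_{\inf}\le T'$. ∎

## 4 Instability of cancellations

Let $\omega=\sum_J(\det B_J)e_J$. By the Cauchy–Binet formula,
$$
\widehat W_I(s)=e_I^{\mathsf T}R_m(1,0;s)\,\omega.
$$
In view of (5), only admissible itineraries contribute to $W_I$. Hence
$$
\sigma\le d.\tag{8}
$$
The inequality is strict when the contributions of the longest itineraries cancel. We show that such a cancellation never persists to infinite order in the parameters.

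We treat two cases together. The parameter $\pi$ is either $(\mu_1,\dots,\mu_n)$, with $M$ fixed, or the diagonal $\alpha$ added to $M$, with $\Lambda$ fixed. In both cases it ranges over an open subset of $X^n$. A *monomial direction* is an element $x^re_q$ of $X^n$. For $\varphi\in C_c^\infty(\mathbb R)$, set
$$
G_{I,\varphi}(\pi)=\int\varphi\,dW_I.
$$

**Proposition 4.1.** *The functions $G_{I,\varphi}$ are $C^\infty$, and their derivatives are distributions in $\varphi$. For every $\pi$ and every $a<d$, there exist $I$, $\varphi\in C_c^\infty(a,\infty)$, $k\ge0$ and monomial directions $\eta_1,\dots,\eta_k$ such that*
$$
\partial_{\eta_1}\cdots\partial_{\eta_k}G_{I,\varphi}(\pi)\ne0.
$$

The proof treats the speeds as controls in the equation for $R_m$. It borrows needle variations and Lie brackets from geometric control theory.

*Proof.* **1. Smoothness.** We have
$$
G_{I,\varphi}=\frac1{2\pi}\int_{\mathbb R}\widehat W_I(\mathrm i\tau)\,\hat\varphi(-\mathrm i\tau)\,d\tau,
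$$
where $2\pi$ is the usual constant. The coefficient $\mu(s+M)$ is affine in the parameter. Its variation in a direction $\eta(x) e_q$ is $\eta(x)A_q(x)$, where
$$
A_q=E_{qq}(s+M)\quad\text{for the speeds},\qquad A_q=\mu_qE_{qq}\quad\text{for the diagonal}.
$$
Given points $\xi_1\le\dots\le\xi_k$ and matrices $P_1,\dots,P_k$, we say that
$$
e_I^{\mathsf T}R_m(1,\xi_k)\,P_k\,R_m(\xi_k,\xi_{k-1})\cdots P_1\,R_m(\xi_1,0)\,\omega\tag{9}
$$
is obtained by *inserting* $P_l$ at $\xi_l$.

By Duhamel's formula, the derivative of $\widehat W_I$ in directions $\eta_1e_{q_1},\dots,\eta_ke_{q_k}$ is a sum over the orderings of these directions. The term for the given ordering is the integral of (9) over $\xi_1<\dots<\xi_k$, with $P_l=\eta_l(\xi_l)A_{q_l}(\xi_l)^{[m]}$.

By (5), $R_m$ is bounded for $s\in\mathrm i\mathbb R$, locally uniformly in the parameter. The derivative is therefore bounded there by $C_k(1+|s|)^k\prod_l\|\eta_l\|_\infty$. The first assertion follows.

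**2. Insertion at points.** Suppose that the second assertion fails for some parameter and some $a<d$. In the diagonal case, absorb $\alpha$ into $M$.

Let $\mathcal Z$ be the space of continuous functions of polynomial growth on $\mathrm i\mathbb R$ that are transforms of distributions vanishing on $(a,\infty)$. It is stable under multiplication by $s$, and under pointwise convergence to a continuous function with a common polynomial bound. By assumption and Weierstrass' theorem, the expressions for the derivatives in step 1 belong to $\mathcal Z$ for all continuous $\eta_l$.

Let $\xi_1\le\dots\le\xi_k$ be Lebesgue points of $M$ in $(0,1)$, possibly repeated. Fix $\eta\in C_c(0,1)$ with integral one, and take
$$
\eta_l(x)=h^{-1}\eta\big((x-\xi_l)/h-l\big).
$$
These functions have disjoint, ordered supports, so only one ordering contributes. Letting $h\downarrow0$, we find that inserting the matrices $A_{q_l}(\xi_l)^{[m]}$ gives an element of $\mathcal Z$.

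Points may be repeated, and $\mathcal Z$ is a vector space. So we remain in $\mathcal Z$ if, at each of finitely many Lebesgue points $\xi$, we insert any polynomial in $s$ and the matrices $A_q(\xi)^{[m]}$.

**3. Selection of one itinerary.** Choose an admissible $\gamma$ with $D(\gamma)>a$. After moving its switching points slightly, we may assume that each $x_l$ is a Lebesgue point of $M$ with $m_{i_lj_l}(x_l)\ne0$. Take $I=I_N$, and let $\hat\nu$ be obtained by inserting $E_{i_lj_l}^{[m]}$ at $x_l$ for $1\le l\le N$.

By Lemma 2.2, the atomic part of $\nu$ is found by keeping only the diagonal Dirac masses in each $R_m$. We have $e_{I_l}^{\mathsf T}E_{i_lj_l}^{[m]}=\pm e_{I_{l-1}}^{\mathsf T}$ and $\det B_{I_0}\neq0$. Hence
$$
\nu(\{D(\gamma)\})\ne0.\tag{10}
$$
The same holds if we insert $e_{I_l}e_{I_{l-1}}^{\mathsf T}$ instead.

**4. The speeds.** For $i\ne j$, direct computation gives
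$$
\begin{aligned}
[A_i,A_j]&=s\,(m_{ij}E_{ij}-m_{ji}E_{ji})+(\text{terms independent of }s),\\
[A_i,[A_i,A_j]]+s[A_i,A_j]&=2s^2m_{ij}E_{ij}+(\text{terms of degree at most }1\text{ in }s).
\end{aligned}
$$
By step 2, we may insert at $x_l$ the compound of the second matrix, with $(i,j)=(i_l,j_l)$. We obtain $\sum_{r=0}^{2N}s^r\hat\nu_r\in\mathcal Z$, where $\nu_r\in\mathcal M$ and $\nu_{2N}$ is a nonzero multiple of $\nu$. This means that
$$
\sum_{r=0}^{2N}\int\varphi^{(r)}d\nu_r=0\qquad\text{for all }\varphi\in C_c^\infty(a,\infty).
$$
Take $\varphi(t)=\varepsilon^{2N}\chi((t-D(\gamma))/\varepsilon)$, with $\chi\in C_c^\infty(\mathbb R)$ and $\chi^{(2N)}(0)=1$. As $\varepsilon\to0$, the sum tends to $\nu_{2N}(\{D(\gamma)\})$. This contradicts (10).

**5. The diagonal.** Here step 2 allows us to insert the projections $\Pi_J=\prod_{q\in J}E_{qq}^{[m]}=e_Je_J^{\mathsf T}$. Insert $\Pi_{I_{l-1}}$ at $x_l$ and $\Pi_{I_l}$ at $x_l+h$, which is allowed for almost every small $h>0$. As $h\to0$,
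$$
h^{-1}\Pi_{I_l}R_m(x_l+h,x_l)\Pi_{I_{l-1}}\longrightarrow\pm(\mu_{i_l}m_{i_lj_l})(x_l)\,e_{I_l}e_{I_{l-1}}^{\mathsf T},
$$
with the bound $C(1+|s|)$ on $\mathrm i\mathbb R$. So $\mathcal Z$ contains the transform of a measure with an atom at $D(\gamma)>a$. This is again a contradiction. ∎

## 5 Proof of the main results

*Proof of Theorem 1.2.*

**1. The upper bound.** Item 1 follows from Theorem 3.1 and (8).

**2. Generic equality.** Since $\Lambda\mapsto\mu$ is a smooth diffeomorphism, items 2 and 3 can both be proved in terms of the parameter $\pi$. Fix a countable set $\mathcal F\subset C_c^\infty(\mathbb R)$ containing a dense subset of $C_c^\infty(a,\infty)$ for each rational $a$. The functions $G_{I,\varphi}$ with $\varphi\in\mathcal F$, together with all their derivatives in monomial directions, form a countable family of smooth functions.

Suppose that $T_{\inf}<T_{\rm geo}$ at $\pi$. By Theorem 3.1, there is a rational $a$ with $\sigma<a<d$. Proposition 4.1 provides $I$ and $\varphi\in\mathcal F\cap C_c^\infty(a,\infty)$ such that
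$$
\partial_{\eta_1}\cdots\partial_{\eta_k}G_{I,\varphi}(\pi)\ne0
$$
for some monomial directions. Take $k$ minimal. Then $k\ge1$, because $\sigma<a$. The function $H=\partial_{\eta_2}\cdots\partial_{\eta_k}G_{I,\varphi}$ belongs to our countable family, and satisfies $H(\pi)=0$ and $H'(\pi)\ne0$. The exceptional parameters therefore form a thin set.

**3. The sign condition.** By item 3 and Theorem 3.1, it suffices to show that $\sigma'$ does not depend on the diagonal of $M$.

The measure $\det Z$ has an atom at its top $T_S$, so $e^{-sT_S}\det\widehat Z(s)$ has a nonzero limit as $s\to+\infty$. For large real $s$, the problem
$$
\theta'=\mu(s+M)\theta,\qquad\theta(0)=B\begin{pmatrix}\theta_S(0)\\1\end{pmatrix},\qquad\theta_S(1)=0
$$
thus has a unique solution. It satisfies $\theta_i(1)=\pm\widehat W_{S\cup\{i\}}/\det\widehat Z$ for $i\notin S$. By (4),
$$
\sigma'-T_S=\max_{i\notin S}\ \limsup_{s\to+\infty}s^{-1}\log|\theta_i(1)|.\tag{11}
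$$
With $\epsilon_i=\rho_ie^{s\phi_i}$, the problem reads
$$
\begin{aligned}
\theta_i(x)&=\sum_{j\ne i}\int_x^1\frac{\epsilon_i(x)}{\epsilon_i(\xi)}(-\mu_im_{ij}\theta_j)(\xi)\,d\xi, && i\in S,\\
\theta_i(x)&=\epsilon_i(x)\Big(b_{im}+\sum_{k<m}b_{ik}\theta_{m+k}(0)\Big)+\sum_{j\ne i}\int_0^x\frac{\epsilon_i(x)}{\epsilon_i(\xi)}(\mu_im_{ij}\theta_j)(\xi)\,d\xi, && i\notin S.
\end{aligned}
$$
Substitute the first line for $\theta_{m+k}(0)$ in the second. By assumption, the source term and all the kernels are nonnegative.

Let $\kappa=\mu_{2m}+\varepsilon$ with $\varepsilon>0$ small. Then $\mu_i-\kappa\ge\varepsilon$ for $i\in S$, and $\mu_i-\kappa\le-\varepsilon$ for $i\notin S$. For the norm $\sup_xe^{-s\int_0^x\kappa}|\theta(x)|$, the integral operator has norm $O(1/s)$. Its Neumann series thus converges for large $s$.

Each term of the series for $\theta_i(1)$ is an iterated integral of a nonnegative weight, independent of $s$, times $e^{st}$. Here $t$ is a function of the integration variables that does not depend on $M$. Hence $\theta_i(1)=\int e^{st}dh_i(t)$ for a nonnegative measure $h_i$, and the upper limit in (11) is $\sup\operatorname{supp}h_i$.

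Changing the diagonal of $M$ multiplies each weight by a positive function. This leaves $\operatorname{supp}h_i$, and therefore $\sigma'$, unchanged. ∎

*Proof of Theorem 1.4.*

**1. Construction.** Since (R) fails, we have $k_*<p$ and $c_1,\dots,c_{k_*}<m$. If $k_*$ were $m-1$, then (3) would give (H). So there is $j<m$ outside $\{c_1,\dots,c_{k_*}\}$. Let $r=k_*+1$. The only nonzero entries of our two matrices are
$$
(m^1_{m+r,j},\,m^1_{m+r,m})=(1,x),\qquad(m^2_{m+r,j},\,m^2_{m+r,m})=(x,1).
$$

**2. Reduction.** Let $T\ge T_m$, so that $T>T_{m+1}$, and put $w(t)=y_-(T-t,0)$ on $(0,T)$. The components of $y_-$ are freely transported. Among controls giving $y_-(T,\cdot)=0$, each $w_i$ can be chosen freely on $(0,T-T_i)$. On $(T-T_i,T)$, it is an arbitrary $L^2$ function imposed by $y^0_i$.

Row $r$ of $Q$ is a combination of the previous rows, and $T_{m+k}$ decreases with $k$. Integration along the characteristics then shows that $y_+(T,\cdot)=0$ is equivalent to
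$$
(Qw)_k=0\quad\text{on }(0,T_{m+k})\quad\text{for all }k\ne r,\tag{12}
$$
together with $g_j*w_j+g_m*w_m=0$ on $(0,T_{m+r})$. The Lipschitz functions $g_i$ on $[0,T_{m+r}]$ are defined by
$$
g_i\circ(\phi_{m+r}-\phi_i)=\frac{\mu_{m+r}\,m_{m+r,i}}{\mu_{m+r}-\mu_i}.
$$
In the spirit of [HO25], we differentiate the last condition. It is equivalent to
$$
g_j(0)w_j+g_m(0)w_m+g_j'*w_j+g_m'*w_m=0\quad\text{on }(0,T_{m+r}).\tag{13}
$$

**3. The matrix $M^2$.** Here $g_j(0)=0\neq g_m(0)$, so (13) forces $w_m$ to be bounded on $(0,T_{m+r})$. Since $w_m$ is arbitrary on $(T-T_m,T)$, null controllability requires $T\ge T_m+T_{m+r}$.

**4. The matrix $M^1$.** Let $a=T_{m+r+1}$ if $r<p$, and $a=0$ otherwise. Take $T=T_m+a$. By the assumption on the speeds, $w_1,\dots,w_{m-1}$ are free on $(0,T_{m+1})$. On this interval we proceed in three stages.

- Set $w_m=0$ on $(0,a)$, and $w_i=0$ for $i\notin\{c_1,\dots,c_{k_*},j,m\}$.
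- Solve the Volterra equation (13) for $w_j$, which is possible since $g_j(0)\ne0$. Extend the solution by zero.
- Solve $(Qw)_k=0$, $k\le k_*$, for $w_{c_1},\dots,w_{c_{k_*}}$, using (3).

The resulting $w$ vanishes on $(0,a)$, so (12) also holds for $k>r$. Hence
$$
T_{\inf}(\Lambda,M^1)\le T_m+a<T_m+T_{m+r}\le T_{\inf}(\Lambda,M^2).\qquad∎
$$

## 6 Examples

In the first two examples, $m=p=2$ and $Q=\begin{pmatrix}1&0\\0&0\end{pmatrix}$. Then $S=\{3\}$ and $\tau^0=\max\{T_1+T_3,T_2\}$. Admissible itineraries start from $\{1,2\}$ or $\{2,3\}$.

**Example 6.1 (computing the geometric time).** In the example of [HOX26], the only nonzero entry of the second column of $M$ is $m_{42}$. The index $2$ cannot be left before $\ell=\min\operatorname{supp}m_{42}$. It is best to start from $\{2,3\}$ and switch to $\{3,4\}$ as early as possible, so
$$
T_{\rm geo}=\max\Big\{\tau^0,\ \int_\ell^1(\mu_4-\mu_2)\Big\}.
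$$
This agrees with the minimal time found there.

Suppose instead that the only nonzero off-diagonal entries are $m_{32}$ and $m_{41}$, with supports starting at $\ell$ and $\ell'$. No switch is possible from $\{2,3\}$, but both indices of $\{1,2\}$ can move. We get
$$
T_{\rm geo}=\max\Big\{\tau^0,\ T_2+T_4-\int_0^\ell(\mu_3-\mu_2)-\int_0^{\ell'}(\mu_4-\mu_1)\Big\}.
$$

**Example 6.2 (exceptional speeds).** Take constant speeds, $m_{12}=m_{41}=1$, $m_{42}(x)=x$, and all other entries zero. Then $T_{\rm geo}=\max\{T_1+T_3,T_2+T_4\}$.

The third row of $Y$ is $(\delta_{T_3},0)$, so $W_{\{3,i\}}=\pm\delta_{T_3}*\Phi_{i2}(1)$. The measures $\Phi_{12}(1)$ and $\Phi_{22}(1)$ are supported in negative times. Theorem 3.1 gives
$$
T_{\inf}=\max\{\tau^0,\ T_2+\operatorname{top}\Phi_{42}(1)\}.
$$
The routes $2\to4$ and $2\to1\to4$ contribute to $\Phi_{42}(1)$. By (5), its density at $T_4-t$, for $0<t<T_4$, is
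$$
\frac{T_4\,t}{T_2+T_4}\left(\frac1{T_2+T_4}-\frac{T_1}{T_1+T_4}\right).
$$
Thus $T_{\inf}=\tau^0$ if $T_1+T_4=T_1(T_2+T_4)$, and $T_{\inf}=T_{\rm geo}$ for all other constant speeds. For $(T_1,T_2,T_3,T_4)=(\frac12,3,\frac52,2)$, we find $T_{\inf}=3$ and $T_{\rm geo}=5$.

**Example 6.3 (constant speeds are not enough).** Let $m=1$, $p=4$ and $Q=0$. Fix $\beta\in C^\infty(\mathbb R)$ with support $[0,1/4]$, and put $\beta_k^\pm(x)=\beta(\pm(100x-k))$. The nonzero entries of $M$ are
$$
\begin{aligned}
m_{31}&=\beta_5^++\beta_9^+,& m_{41}&=\beta_8^++\beta_{12}^+,& m_{51}&=\beta_{11}^+-\beta_0^+,& m_{21}&=\beta_{20}^+,\\
m_{13}&=\beta_8^-+\beta_{12}^-,& m_{14}&=\beta_{11}^-+\beta_{15}^-,& m_{15}&=\beta_9^-+\beta_{20}^-.
\end{aligned}
$$
We claim that $T_{\inf}<T_{\rm geo}$ for all constant speeds satisfying (2) with $(T_1,\dots,T_5)$ close to $(1,5,3,3,1)$.

An admissible itinerary starts from the index $1$. Write $(i;k,k')$ for an excursion $1\to i\to1$ that uses $\beta_k^+$ and $\beta_{k'}^-$. The intervals $(k,k')$ of successive excursions are disjoint. There are finitely many types of itineraries, and the supremum of $D$ on each type is continuous in the speeds. We evaluate these suprema at the reference point.

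If the itinerary never reaches the index $2$, then $T_1+D\le4$. Otherwise, the supremum of $T_1+D$ on its type is $4.8+\Gamma/100$, where $\Gamma=\sum(T_1+T_i)(k'-k)$ is summed over its excursions. The maximal families of excursions are as follows.

| Excursions | $\Gamma$ |
|---|---|
| $(3;5,8),(4;8,11),(5;11,20)$ | 42 |
| $(5;0,9),(3;9,12),(4;12,15)$ | 42 |
| $(3;5,8),(4;8,15)$ | 40 |
| $(3;5,12),(4;12,15)$ | 40 |
| $(5;0,20)$ | 40 |
| $(3;5,8),(3;9,12),(4;12,15)$ | 36 |
| $(3;5,8),(4;8,11),(4;12,15)$ | 36 |
| $(5;0,9),(5;11,20)$ | 36 |

For constant speeds, the contribution of a type to (5) factorizes over its excursions. The factor of $(i;k,k')$ depends only on $i$ and $k'-k$, except for the minus sign carried by $\beta_0^+$. The first two types therefore cancel exactly, for all constant speeds.

As the speeds approach the reference point, $T_{\rm geo}$ tends to $5.22$, whereas Theorem 3.1 gives $\limsup T_{\inf}\le5.20$. This proves the claim. By Theorem 1.2, equality is restored by arbitrarily small space-dependent perturbations of the speeds.
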